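\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}^*}
\newcommand{\Db}{\Delta_{\mathrm{bin}}}
\newcommand{\rl}{\underline{r}}
\newcommand{\rh}{\bar r}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{From Small Displays to Large Assortments: Nearly Tight Rates under an Unknown Mixed Logit Model with Bounded Linear Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who has only seen customers choose among a few products may have to select a much larger assortment. We determine, nearly tightly, the statistical cost of this extrapolation. The choice model is a mixed logit with utilities linear in a fixed number of features in $[0,1]$, an arbitrary unknown distribution of bounded tastes, and an unknown common sensitivity to a price that ranges over an interval. Suppose the seller observes $T$ transactions, each on at most $n\ge2$ products of its choosing. We prove that the minimax revenue loss, over all catalog sizes and all constraints, lies between
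\[
n^{-C}\,T^{-1/2+c/(\sqrt n\log^3 n)}\qquad\text{and}\qquad n^{C}\,T^{-1/2+C/\sqrt n},
\]
where $c$ and $C$ depend only on the dimension and the parameter ranges. Hence displays of $\log^2T$ products give the parametric rate up to logarithmic factors, and displays of $\log^{2-\varepsilon}T$ products do not. A specific two-layer graph convolutional network trained by maximum likelihood, followed by exact optimization, attains the upper bound. It also attains a polynomial rate from random displays of any one size $n\ge2$. For mixed logit models with attractions bounded above and below and no feature structure, we lift any predictor with error $\delta$ on subsets of $O(\log^3(1/\delta))$ products to error $O(\delta)$ at every size, and show that the exponent $3$ is optimal. With Gaussian instead of logit noise, the minimax loss is at least of order $1/(n+\log T)$.
\end{abstract}

\section{Introduction}

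Choosing which substitutable products to offer is a central task in revenue management. It requires a choice model, which in practice is estimated from transactions. The assortments in the data are often much smaller than those under consideration. The seller must then predict substitution among many products that were never displayed together.

\citet{li2025} propose to handle this with graph convolutional networks (GCNs). Their \emph{choice-GCN} is fitted to transactions with $15$ products. It then labels small optimization instances for a second network, the \emph{solution-GCN}, and scores candidate assortments in catalogs of up to $2{,}000$ products. The method performs well when the data come from a mixed multinomial logit (MMNL) model. However, their size-generalization theorem concerns a known, unconstrained model with one customer type. When the model is unknown, they take accurate prediction across assortment sizes as a premise.

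That premise can fail. For general random utility models, even exact choice probabilities on all assortments of $o(\sqrt N)$ products do not allow accurate prediction on $N$ products \citep{chierichetti2024}. Unrestricted MMNL models inherit this obstacle, because they approximate random utility models arbitrarily well \citep{mcfadden2000}. We therefore study three questions:
\begin{enumerate}
\item \textit{When do choices on small assortments control choices on arbitrarily large ones?}
\item \textit{How much revenue must be lost after $T$ transactions on at most $n$ products, and can a GCN achieve this loss?}
\item \textit{Which properties of the choice model are responsible?}
\end{enumerate}

For the first question, we work in a class that contains the ground truth of the unknown-model experiment of \citet{li2025}. Utilities are linear in $d$ features that range over a convex body. Tastes are bounded but otherwise arbitrarily distributed, and all customers share an unknown sensitivity to a price that ranges over an interval. Suppose two such models agree within $\delta$ on all assortments of at most $n$ products. We show that they agree on \emph{all} assortments within a power of $\delta$, up to a factor polynomial in $n$ (Theorem~\ref{thm:stable}). The exponent is positive already for $n=2$ and tends to $1$ as $n$ grows. It is $1-O(1/\sqrt n)$ if the feature set contains the origin.

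For the second question, we show that every near-minimizer of the training loss of a specific two-layer choice-GCN generalizes to all sizes, provided that the data cover the product space (Theorem~\ref{thm:learn}). For features in $[0,1]^d$, we prove a nearly matching lower bound for every method, including adaptive experiments (Theorem~\ref{thm:minimax}). Restricting displays to $n$ products costs $1/\sqrt n$ in the exponent of $T$, up to powers of $\log n$. Neither the catalog size, the number of customer types, nor the constraints enter the upper bounds.

For the third question, we remove the assumptions on features and prices and require only that attractions be bounded above and below. An explicit signed average of predictions on small subsets then predicts the full assortment, whatever predictor is used. The subset size needed to preserve accuracy $\delta$ is $\log^{3+o(1)}(1/\delta)$ (Theorem~\ref{thm:free}). The noise distribution also matters: with Gaussian noise and fixed $n$, no polynomial rate is possible (Theorem~\ref{thm:probit}).

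These results concern the information in the data. They do not make the final optimization problem easier, and we do not analyze the solution-GCN. Its optimization gap, like that of any solver, adds to our bounds. Our constants depend on $d$ and on the parameter ranges, and may be large.

After a review of related work, Section~\ref{sec:model} gives the model and Section~\ref{sec:gcn} the policy. Section~\ref{sec:theory} states the main results, Section~\ref{sec:other} treats other choice models, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\subsection{Literature Review}

Three lines of work are closest to ours.

\textbf{Choice modeling.} \citet{fox2012} prove that the taste distribution of a random-coefficient logit model is identified under continuous variation in the features. Identification alone gives no rate. \citet{aouad2022} and \citet{wang2024} represent mixtures of logit models by neural networks, and our network is of this kind. \citet{chierichetti2018} learn uniform mixtures of two logit models from slates of sizes two and three. \citet{chierichetti2024} show that slates of size $\Theta(\sqrt N)$ are necessary and sufficient for constant error in general random utility models. Under bounded attractions, Theorem~\ref{thm:free} removes this dependence on $N$ and controls the amplification of errors. \citet{scheid2026} study inference when counterfactual choice probabilities are only set-identified. We know of no earlier minimax rates for extrapolation in assortment size under a nonparametric mixed logit model.

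\textbf{Assortment optimization from data.} Offline guarantees usually require the data to cover an optimal assortment \citep{dong2023} or, under a single logit model, each of its products \citep{han2025}. \citet{ahmad2026} characterize the minimax regret of a few experiments under a single logit model. In our setting, customers are heterogeneous and no assortment of the optimal size need ever be observed.

\textbf{Size generalization.} \citet{yehudai2021} show that weight sharing alone does not ensure transfer across sizes. \citet{levin2025} relate transfer to continuity on a limit space. \citet{tahmasebi2026} obtain minimax rates that are uniform in size, assuming a norm-preserving map between sizes. Here the distortion between sizes is the quantity to be determined.

Several of our tools are borrowed. Extrapolation of analytic functions is known to give power-law error bounds \citep{demanet2019}. In deconvolution, functionals as smooth as the noise can be estimated at nearly parametric rates \citep{butucea2009}. Our likelihood analysis follows the moment-matching method of \citet{ghosal2001}, and our main lower bound uses duality in the spirit of \citet{polyanskiy2019}. The polynomials in an inverse sample size in Theorem~\ref{thm:free} recall the jackknife and the small-range argument of \citet{zhandry2012}.

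\section{Model}\label{sec:model}

Fix a compact convex set $Z\subset\R^d$ with nonempty interior, a taste set $\Theta=[-B,B]^d$ with $B>0$, and bounds $0<\rl<\rh$ and $0<\underline\eta\le\bar\eta$. Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants that depend only on these objects and may change from line to line. Logarithms are natural.

A product is a pair $(z,r)\in\X:=Z\times[\rl,\rh]$ of features and price. An assortment $S$ is a finite list of products, possibly with repetitions. Let $S^+=\{0,1,\dots,|S|\}$, where $0$ is the no-purchase option. A \emph{model} $P=(\alpha,\eta)$ consists of a probability measure $\alpha$ on $\Theta$ and a price sensitivity $\eta\in[\underline\eta,\bar\eta]$. Its choice probabilities are
\begin{equation}\label{eq:model}
\phi^P_j(S)=\int\frac{v_j(\theta)}{\sum_{i\in S^+}v_i(\theta)}\,d\alpha(\theta),\qquad v_j(\theta)=e^{\theta\cdot z_j-\eta r_j},\quad v_0=1,
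\end{equation}
and its expected revenue is $\mathcal R_P(S)=\sum_{j\ge1}r_j\phi_j^P(S)$. The experiment of \citet[Section~7.4]{li2025} has $Z=[0,1]^5$, prices in $[1,2]$, $\eta=3$, and a measure $\alpha$ with ten atoms.

An \emph{instance} is a finite catalog together with a nonempty family of feasible assortments, for example those satisfying linear constraints $Ax\le b$. The \emph{regret} of a feasible $S$ is the optimal revenue minus $\mathcal R_P(S)$. A learner displays $T$ assortments of at most $n$ products from $\X$, possibly adaptively, and sees the choice of one independent customer for each. It then receives an instance and returns a feasible assortment. The \emph{minimax regret} $\Reg(n,T)$ is the infimum over learners of the supremum of the expected regret over all models and all instances, of all sizes.

To compare models $P$ and $P'$, let
\[
\Delta_n=\sup_{|S|\le n}\|\phi^P(S)-\phi^{P'}(S)\|_1,\qquad \Delta_\infty=\sup_n\Delta_n.
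\]
Let $\Delta_n^{=}$ be the supremum over $|S|=n$ only. Let $\Delta_n^\circ$ be the supremum over \emph{two-block} assortments, which consist of $k_1\ge1$ copies of one product and $k_2\ge1$ copies of a second, with $k_1+k_2\le n$. Both are at most $\Delta_n$.

\section{GCN-Based Policy}\label{sec:gcn}

We use the choice graph of \citet{li2025}. One customer node is joined to a node for each $j\in S^+$, and the no-purchase node has zero features and price. The \emph{logit choice-GCN} of width $K$ has weights $\theta_1,\dots,\theta_K\in\Theta$, a probability vector $(\alpha_1,\dots,\alpha_K)$, and $\eta\in[\underline\eta,\bar\eta]$.

\textbf{First message-passing layer.} Node $j$ sends the vector with entries $m_{jk}=e^{\theta_k\cdot z_j-\eta r_j}$. The customer node computes $h_k=\sum_{j\in S^+}m_{jk}$.

\textbf{Second message-passing layer.} The customer node sends back $h$, and node $j$ outputs the score $\log\sum_k\alpha_km_{jk}/h_k$. A softmax turns the scores into probabilities.

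The network thus represents a model $\hat P$ of the form \eqref{eq:model}. It uses sum aggregation, as in the theoretical analysis of \citet{li2025}, whereas their experiments use softmax aggregation.

\textbf{Training procedure.} Given transactions $(S_t,j_t)$, the loss is $\mathcal L(\hat P)=-T^{-1}\sum_{t=1}^T\log\phi^{\hat P}_{j_t}(S_t)$. The \emph{training gap} $\epsilon_{\rm tr}$ is the excess of $\mathcal L(\hat P)$ over its minimum among networks of width $K$.

\textbf{Inference policy.} Any solver is applied to $\hat P$. Revenues under $P$ and $\hat P$ differ by at most $\rh\Delta_\infty/2$. So if the solver is within $\epsilon_{\rm opt}$ of the optimal revenue under $\hat P$, then
\begin{equation}\label{eq:plug}
\text{regret}\ \le\ \epsilon_{\rm opt}+\rh\,\Delta_\infty(P,\hat P).
\end{equation}

\begin{remark}[Training]
Log-probabilities are Lipschitz in the utilities, so restricting the $\theta_k$ and $\eta$ to grids of mesh $1/T$ raises the minimal loss by $O(1/T)$. With one channel per grid point and $\eta$ fixed, the loss is convex in the $\alpha_k$, as in the fixed-grid approach of \citet{fox2011}. For fixed $d$, a training gap of $O(1/T)$ is therefore attainable in time polynomial in $n$ and $T$.
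\end{remark}

\section{Theoretical Foundation}\label{sec:theory}

We first compare two models, then analyze the trained network, and finally give the lower bound.

\subsection{Size Generalization}

Let $\sigma(x)=1/(1+e^{-x})$. For models with taste distributions $\alpha$ and $\alpha'$, define
\[
\Db=\sup_{s\in\R,\ z_1,z_2\in Z}\Big|\int\sigma\big(s+\theta\cdot(z_1-z_2)\big)\,d(\alpha-\alpha')(\theta)\Big|.
\]
This is their disagreement on an idealized forced choice between two products with an arbitrary utility offset. The following lemma says that such choices control all others, with only a logarithmic loss.

\begin{lemma}[Binary choices suffice]\label{lem:binary}
Let $0\in Z$. If two models have the same price sensitivity and $\Db\le\delta$, where $0<\delta\le e^{-2}$, then $\Delta_\infty\le C\delta\log^{2d+2}(1/\delta)$.
\end{lemma}

The reason is a cancellation. Let $\|\cdot\|$ be the norm with unit ball $Z-Z$. Binary choices reveal the Fourier transform of $\alpha$ at frequency $\xi$ only up to an error of about $\delta e^{\pi\|\xi\|}$, so $\alpha$ itself is poorly determined. But a logit choice probability, as a function of $\theta$, has Fourier decay of about $e^{-\pi\|\xi\|}$, \emph{however many products are offered}. The two exponents agree in every direction.

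Actual displays have bounded prices and an outside option. They reveal the idealized choices only through a further extrapolation, which improves with $n$.

\begin{theorem}[Stability across sizes]\label{thm:stable}
Any two models of the form \eqref{eq:model} satisfy the following.
\begin{enumerate}
\item[(a)] For every $n\ge2$, $\Delta_\infty\le C(\Delta_n^{=})^{c}$.
\item[(b)] For $n\ge n_0$, $\Delta_\infty\le n^C\Delta_n^{\,1-n^{-c}}$.
\item[(c)] If $0\in Z$ and $n\ge n_0$, then $\Delta_\infty\le n^C(\Delta_n^\circ)^{1-C/\sqrt n}$.
\end{enumerate}
\end{theorem}

\subsection{Learning from Transactions}

Let the displays be drawn independently from a distribution $Q$ on assortments of at most $n$ products. We say that $Q$ \emph{covers size $k$} if it dominates a positive multiple of Lebesgue measure on $\X^k$. The \emph{two-block design} draws the block sizes $(k_1,k_2)$ uniformly, and then the two products independently and uniformly from $\X$.

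\begin{theorem}[Trained networks generalize]\label{thm:learn}
Let $n,T\ge2$, and let the data come from a model $P$ of the form \eqref{eq:model}. With probability at least $1-1/T$, every logit choice-GCN $\hat P$ of width $K\ge C\log^d(nT)$ satisfies the following, where $\epsilon=1/T+\epsilon_{\rm tr}$ and $C_Q$ may also depend on $n$ and $Q$.
\begin{enumerate}
\item[(a)] If $Q$ covers size $n$, then $\Delta_\infty(P,\hat P)\le C_Q\,\epsilon^{c}$.
\item[(b)] If $n\ge n_0$ and $Q$ covers every size $1,\dots,n$, then $\Delta_\infty(P,\hat P)\le C_Q\,\epsilon^{1/2-n^{-c}}$. If also $0\in Z$, the exponent can be taken to be $1/2-C/\sqrt n$.
\item[(c)] If $n\ge n_0$, $0\in Z$ and $Q$ is the two-block design, then $\Delta_\infty(P,\hat P)\le n^C\epsilon^{1/2-C/\sqrt n}$.
\end{enumerate}
\end{theorem}

By \eqref{eq:plug}, a single event controls the regret on all instances simultaneously. There is no upper limit on the width. Part (a) covers displays of $15$ independent uniform products, as described by \citet{li2025}. Parts (a) and (b) need no repeated products in the data.

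\subsection{Minimax Regret}

The loss in the exponent cannot be avoided by any learner.

\begin{theorem}[Minimax regret]\label{thm:minimax}
Let $Z=[0,1]^d$. For all $n,T\ge2$,
\[
n^{-C}\,T^{-1/2+c/(\sqrt n\log^3n)}\ \le\ \Reg(n,T)\ \le\ n^{C}\,T^{-1/2+C/\sqrt n}.
\]
The lower bound holds on one linearly constrained instance with $O(n\log n)$ products, even if that instance is revealed before the data are collected.
\end{theorem}

Since $\Reg(n,T)$ is nonincreasing in $n$, substitution gives the critical display size.

\begin{corollary}
Let $Z=[0,1]^d$ and $T\to\infty$. If $n\ge\log^2T$, then $\Reg(n,T)\le T^{-1/2}(\log T)^C$. If $n\le(\log T)^{2-\varepsilon}$ for a fixed $\varepsilon\in(0,2)$, then $\sqrt T\,\Reg(n,T)$ grows faster than every power of $\log T$.
\end{corollary}

\section{Other Choice Models}\label{sec:other}

\textbf{Mixed logit without features.} Fix $\Lambda>1$. A \emph{$\Lambda$-bounded} model on $N$ products is any mixture of logit models with $v_0=1$ and all attractions $v_j$ in $[1/\Lambda,\Lambda]$. This allows nonlinear utilities, random intercepts and heterogeneous price sensitivities. View each $\phi(S)$ as a vector in $\R^{N+1}$ that vanishes on products outside $S$. Let $\bar\phi_k$ be its average over the $k$-subsets of $[N]=\{1,\dots,N\}$.

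\begin{theorem}[Lifting formula]\label{thm:free}
There are $c,C>0$, depending only on $\Lambda$, such that the following hold for all integers $1\le m\le cn$.
\begin{enumerate}
\item[(a)] For every $N>n$ there are explicit weights $a_0,\dots,a_n$, depending only on $m,n,N$, such that every $\Lambda$-bounded model satisfies
\[
\Big\|\phi([N])-\sum_{k=0}^na_k\bar\phi_k\Big\|_1\le Ce^{-cm},\qquad\sum_{k=0}^n|a_k|\le\exp\big(12m^{3/2}/\sqrt n\big).
\]
\item[(b)] For $0<\delta\le(2m)^{-Cm}$, there are two $\Lambda$-bounded models on $4n$ products whose choice vectors are within $\delta$ in $\ell_1$ on all subsets of at most $n$ products, but at distance at least $(c\delta/n)\exp(cm^{3/2}/\sqrt n)$ on the full set.
\end{enumerate}
\end{theorem}

Suppose a predictor has average $\ell_1$ error at most $\delta$ on the $k$-subsets of an assortment, for each $k\le n$. It may be any predictor, including the original choice-GCN. For small $\delta$, take $m=\lceil C\log(1/\delta)\rceil$ and $n=m^3$. Inserting its predictions in (a) gives error $O(\delta)$ on the whole assortment. Conversely, take $n=\lfloor\log^{3-\varepsilon}(1/\delta)\rfloor$ with $0<\varepsilon<1$, and $m$ of order $\log(1/\delta)/\log\log(1/\delta)$. By (b), every rule then amplifies the error, in the worst case, by more than any power of $\log(1/\delta)$.

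\medskip
\textbf{Mixed probit.} Model \eqref{eq:model} arises from independent Gumbel utility shocks. Gaussian shocks behave differently. Their maximum concentrates, so large assortments respond to fine details of the taste distribution that small ones conceal.

\begin{theorem}[Failure under Gaussian noise]\label{thm:probit}
Let $Z=[0,1]^d$ and replace the Gumbel shocks by independent standard normal shocks. Then $\Reg(n,T)\ge c/(n+\log T)$ for all $n,T\ge2$, even if $\eta$ is known and $\alpha$ has a density bounded by $C$.
\end{theorem}

\section{Concluding Remarks}\label{sec:end}

Under a mixed logit model with bounded linear utilities and a common price sensitivity, transactions on small displays support near-optimal decisions at every size. For features in a unit cube, the cost is about $1/\sqrt n$ in the exponent of the sample size. The transfer relies on the choice model and not only on weight sharing, since no method achieves a polynomial rate under probit noise with fixed $n$.

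Several questions remain. The exponent losses in Theorem~\ref{thm:minimax} differ by a factor of order $\log^3n$, and we have not optimized the dependence on $d$. We do not know whether Theorem~\ref{thm:stable}(b) holds when the price sensitivity is also heterogeneous. Finally, our lower bound uses constraints, and unconstrained instances may admit faster rates.

\appendix

\section{Preliminaries}

A \emph{test function} of an assortment $S$ is
\[
f(\theta)=\frac{\sum_{j\in S^+}s_jv_j(\theta)}{\sum_{j\in S^+}v_j(\theta)},\qquad s_j\in[-1,1].
\]
If two models share $\eta$ and $\mu=\alpha-\alpha'$, their $\ell_1$ distance on $S$ is the maximum of $\int f\,d\mu$ over these functions. We use four standard facts.

\begin{enumerate}
\item[(F1)] If complex numbers $u_j$ have arguments in an interval of length $\rho\pi<\pi$, then $|\sum u_j|\ge\cos(\rho\pi/2)\sum|u_j|\ge(1-\rho)\sum|u_j|$.
\item[(F2)] Changing every utility by at most $x$ changes a logit choice vector by at most $2x$ in $\ell_1$, whatever its length.
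\item[(F3)] \emph{Two-constants theorem} \citep[Section~4.3]{ransford1995}. Let $g$ be holomorphic on a convex domain $\Omega\ne\mathbb C$ with $|g|\le A$. If $|g|\le\delta\le A$ on a relatively closed segment $E\subset\Omega$, then $|g(\zeta)|\le A(\delta/A)^{\omega(\zeta)}$. Here $\omega>0$ is the harmonic measure of $E$ in $\Omega\setminus E$.
\item[(F4)] For fixed $p$, all $n\ge2$ and $0<x\le2$, we have $\log^p(11/x)\le n^{C_p}x^{-1/\sqrt n}$.
\end{enumerate}

The dual of the norm with unit ball $Z-Z$ is $\|y\|_*=\max_{z,z'\in Z}y\cdot(z-z')$. At $\theta=x+iy$, the argument of $v_j$ is $y\cdot z_j$. Fix $\rho_0\in(0,1/2]$ such that $|y\cdot z|\le\pi/3$ whenever $z\in Z$ and $\|y\|_*\le\rho_0\pi$. By (F1), every test function is holomorphic with
\begin{equation}\label{eq:thin}
|f(x+iy)|\le3\qquad\text{for }\|y\|_*\le\rho_0\pi.
\end{equation}

\begin{lemma}\label{lem:slit}
Let $g$ be holomorphic with $|g|\le A$ within distance $\varrho\le1/2$ of $[0,1]$, and let $0<\delta\le A$.
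\begin{enumerate}
\item[(i)] If $|g|\le\delta$ on $[h,1]$ with $0<h<1$, then $|g(0)|\le A(\delta/A)^\gamma$, where $\gamma=\gamma(h,\varrho)>0$. For $h<\varrho$ we have $\gamma\ge1-2\sqrt{h/\varrho}$.
\item[(ii)] If $|g|\le\delta$ on $[0,1]$, then $|g(\lambda)-g(0)|\le\delta/2$ for $0\le\lambda\le\varrho/(32\log^2(eA/\delta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Positivity of $\gamma$ is (F3). Suppose $|g|\le\delta$ on $[b,b+\varrho)\subset[0,1]$. The map $u=\sqrt{(\zeta-b)/\varrho}$ sends the disc $|\zeta-b|<\varrho$, slit along this radius, onto the upper half of the unit disc. Hence
\[
1-\omega(\zeta)=\frac2\pi\arg\frac{1+u}{1-u}\le\frac4\pi\arctan|u|\le2|u|,
\]
and (F3) gives $|g(\zeta)|\le\delta(A/\delta)^{2\sqrt{|\zeta-b|/\varrho}}$. For (i), take $b=h$ and $\zeta=0$. For (ii), take $b=0$. Then $|g|\le e\delta$ on the disc of radius $h=\varrho/(4\log^2(eA/\delta))$, and the Schwarz lemma gives $|g(\lambda)-g(0)|\le4\delta\lambda/h$.
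\end{proof}

\section{Proofs of Lemma~\ref{lem:binary} and Theorem~\ref{thm:stable}}

\subsection{From Binary Choices to Holomorphic Functions}

Let $\mathcal T(\ell,\rho)=\{x+iy:\ |x|_\infty\le2\ell+2,\ \|y\|_*\le\rho\pi\}$.

\begin{lemma}\label{lem:tube}
There are constants $a,\ell_0>0$ with the following property. Suppose $\mu=\alpha-\alpha'$ has $\Db\le\delta$, where $0<\delta\le e^{-2}$, and put $L=\log(1/\delta)$. Let $\ell\ge\ell_0$ and $\rho\in[\rho_0,1]$. If $f$ is holomorphic near $\mathcal T(\ell,\rho)$ and $|f|\le A$ on it, then
\[
\Big|\int f\,d\mu\Big|\le CA\,\ell^dL^{d+1}\,\delta^{\,\rho-Ce^{-a\ell}}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: The Fourier transform of $\mu$.} Let $\hat\mu(\xi)=\int e^{i\xi\cdot\theta}d\mu$. For $w\in Z-Z$, put $H(s)=\int\sigma(s+\theta\cdot w)\,d\mu$. Then $|H|\le\delta$. Since $\mu$ has bounded support and total mass zero, also $|H(s)|\le Ce^{-|s|}$. Thus $\int|H|\le CL\delta$. The logistic density $\sigma'$ has Fourier transform $\pi u/\sinh(\pi u)$, so
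\[
iu\int H(s)e^{-ius}ds=\int H'(s)e^{-ius}ds=\frac{\pi u}{\sinh(\pi u)}\,\hat\mu(uw).
\]
Taking $u=\|\xi\|$ and $w=\xi/\|\xi\|$ gives
\begin{equation}\label{eq:muhat}
|\hat\mu(\xi)|\le\min\{2,\ CL\delta\,e^{\pi\|\xi\|}\}.
\end{equation}

\textbf{Step 2: An entire cutoff.} Choose $a$ so that $a|y|_\infty\le\pi/6$ whenever $\|y\|_*\le\pi$. Let $\ell_0=\max\{1,2B,(\log8)/a\}$. With $\Phi$ the standard normal distribution function, which is entire, define
\[
\chi(\theta)=\prod_{k=1}^d\prod_{\pm}\Phi\big(\kappa\sinh(a(\ell\pm\theta_k))\big),\qquad\kappa^2=32(d+1)Le^{-a\ell}.
\]
Integrating the normal density along a horizontal ray shows that $\frac12e^{-\re(u^2)/2}$ bounds $|\Phi(u)|$ when $\re u\le0$, and bounds $|1-\Phi(u)|$ when $\re u\ge0$.

Let $u=\kappa\sinh(p+iq)$ with $|q|\le\pi/6$. Then $\re u$ has the sign of $p$, and
\[
\re(u^2)=\tfrac12\kappa^2(\cosh2p\,\cos2q-1)\ge\tfrac14\kappa^2(\cosh2p-2).
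\]
This is always at least $-\kappa^2/4$. For $|p|\ge a\ell/2$ it is at least $\kappa^2e^{a\ell}/16=2(d+1)L$. Put $G=(2e^{\kappa^2/8})^{2d}=4^d\delta^{-8d(d+1)e^{-a\ell}}$. We conclude that:
\begin{itemize}
\item $|\chi|\le G$ on $\mathcal T(\ell,\rho)$;
\item $|\chi|\le G\delta^{d+1}$ on the part of $\mathcal T(\ell,\rho)$ where $|x|_\infty\ge2\ell$;
\item $|1-\chi|\le2d\,\delta^{d+1}$ on $\Theta$.
\end{itemize}

\textbf{Step 3: The Fourier transform of the cut-off function.} Let $\psi$ be smooth on $\R^d$, equal to $1$ for $|x|_\infty\le2\ell$, zero for $|x|_\infty\ge2\ell+1$, and bounded by $C$ together with its derivatives up to order $d+1$. Put $F=f\chi$ and $J(\xi)=\int F(x)\psi(x)e^{-i\xi\cdot x}dx$.

Given $\xi$, choose $y$ with $\|y\|_*=\rho\pi$ and $\xi\cdot y=-\rho\pi\|\xi\|$. For $s\in[0,1]$, let
\[
I(s)=\int F(x+isy)\,e^{-i\xi\cdot(x+isy)}\,\psi(x)\,dx.
\]
Then $I(0)=J(\xi)$ and $|I(1)|\le CAG\ell^de^{-\rho\pi\|\xi\|}$. By holomorphy and integration by parts,
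\[
I'(s)=-i\int F(x+isy)\,e^{-i\xi\cdot(x+isy)}\,y\cdot\nabla\psi(x)\,dx.
\]
The gradient vanishes for $|x|_\infty<2\ell$, so $|I'(s)|\le CAG\ell^d\delta^{d+1}$. Separately, Cauchy's estimates bound the derivatives of $F\psi$ up to order $d+1$ by $CAG$. Therefore
\begin{equation}\label{eq:J}
|J(\xi)|\le CAG\ell^d\min\big\{e^{-\rho\pi\|\xi\|}+\delta^{d+1},\ \|\xi\|^{-d-1}\big\}.
\end{equation}

\textbf{Step 4: Pairing.} By Step 2, $\int f\,d\mu$ is within $CA\delta$ of $\int F\psi\,d\mu=(2\pi)^{-d}\int J\hat\mu\,d\xi$. Insert \eqref{eq:muhat} and \eqref{eq:J}, and leave aside the factor $CAG\ell^d$. The region $\|\xi\|>1/\delta$ contributes at most $C\delta$. So does the term $\delta^{d+1}$ on the region $\|\xi\|\le1/\delta$. The rest is at most
\[
CL\delta\int_{\pi\|\xi\|\le L}e^{(1-\rho)\pi\|\xi\|}d\xi+2\int_{\pi\|\xi\|>L}e^{-\rho\pi\|\xi\|}d\xi\le CL^{d+1}\delta^\rho.
\]
Since $\delta\le\delta^\rho$, the lemma follows.
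\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:binary}]
Take $\rho=1-1/L$ and $\ell=\ell_0+L$, so that $\delta^{\rho-Ce^{-a\ell}}\le C\delta$. Since $0\in Z$, the arguments of all the $v_j$, including $v_0$, lie in an interval of length $\|y\|_*$. By (F1), every test function of every size is holomorphic near $\mathcal T(\ell,\rho)$ and bounded there by $L$. Apply Lemma~\ref{lem:tube}.
\end{proof}

\subsection{From Small Displays to Binary Choices}

\begin{lemma}\label{lem:small}
Suppose two models share $\eta$. Then $\Db\le C(\Delta_n^=)^c$ for $n\ge2$, and $\Db\le C(\Delta_n^\circ)^{1-C/\sqrt n}$ for $n\ge n_0$.
\end{lemma}

\begin{proof}
Put $w=e^{-\eta\rh}$ and $c_0=e^{\underline\eta(\rh-\rl)}-1>0$. Call $ke^{-\eta r}$ the \emph{weight} of a block of $k$ copies at price $r$. By varying the price, this block can be given any weight in $[kw,(1+c_0)kw]$.

Fix $z_1,z_2\in Z$ and $s\in\R$, and put $\tau=\sigma(s)$. Let $k_1,k_2$ be positive integers with $k:=k_1+k_2\le3\min\{k_1,k_2\}$. Define
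\[
(t_0,t_1,t_2)=(1-\lambda)\,(0,\tau,1-\tau)+\lambda\Big(\frac1{kw},\frac{k_1}k,\frac{k_2}k\Big),\qquad
g(\lambda)=\int\frac{t_1e^{\theta\cdot z_1}\,d\mu(\theta)}{t_0+t_1e^{\theta\cdot z_1}+t_2e^{\theta\cdot z_2}}.
\]
Then $g(0)=\int\sigma(s+\theta\cdot(z_1-z_2))\,d\mu$ is the quantity to be bounded. The denominator is affine in $\lambda$, has slope at most $C$ in modulus, and is at least $c$ on $[0,1]$ because $t_1+t_2=1$. So Lemma~\ref{lem:slit} applies with constant $A$ and $\varrho$.

For $\lambda\in(0,1]$, $g(\lambda)$ is the difference between the models in the probability of choosing from the first block, when the block weights are $t_1/t_0$ and $t_2/t_0$. These satisfy
\[
k_iw\le t_i/t_0\le k_iw\big(1+3(1-\lambda)/\lambda\big).
\]

For the first claim, take $k_1=\lfloor n/2\rfloor$ and $k_2=\lceil n/2\rceil$. For $\lambda\ge3/(3+c_0)$, the weights are realized by blocks of exactly these sizes, so $|g(\lambda)|\le\Delta_n^=$.

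For the second claim, take $k_1=k_2=\lceil1/c_0\rceil$. The intervals $[jw,(1+c_0)jw]$ with $k_1\le j\le\lfloor n/2\rfloor$ cover $[k_1w,\lfloor n/2\rfloor w]$. So $|g(\lambda)|\le\Delta_n^\circ$ for $\lambda\ge3k_1/\lfloor n/2\rfloor$, a threshold of order $1/n$.

In both cases, Lemma~\ref{lem:slit}(i) gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

Let $\delta>0$ be an upper bound on the distance on the right-hand side. We may assume $\delta\le1$, since $\Delta_\infty\le2$.

\textbf{Step 1: The price sensitivity.} Offer $\lfloor n/2\rfloor$ copies of $(z,\rl)$ and $\lceil n/2\rceil$ copies of $(z,\rh)$. This assortment is included in all three distances. Each block is chosen with probability at least $c$, and the ratio of the two probabilities is $e^{\eta(\rh-\rl)}\lfloor n/2\rfloor/\lceil n/2\rceil$. Hence $|\eta-\eta'|\le C\delta$. By (F2), replacing $\eta'$ by $\eta$ moves every choice vector by at most $C\delta$. We may therefore assume $\eta=\eta'$.

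Let $\delta_1$ be the bound on $\Db$ from Lemma~\ref{lem:small}. If $\delta_1>e^{-2}$, the claims follow from $\Delta_\infty\le2$. Otherwise put $L=\log(1/\delta_1)$.

\textbf{Step 2: Parts (a) and (c).} For (a), use \eqref{eq:thin} and Lemma~\ref{lem:tube} with $\rho=\rho_0$ and $\ell=\ell_0+L$. This gives $\Delta_\infty\le CL^{2d+1}\delta_1^{\rho_0}\le C\delta^c$. For (c), use Lemma~\ref{lem:binary} and (F4).

\textbf{Step 3: Part (b).} Only assortments with $|S|>n$ need to be considered. Put $R=\max_{z\in Z}|z|_1$, $\ell=(\log n)/(6R)$ and $\rho=1-n^{-1/3}$. On $\mathcal T(\ell,\rho)$, each product has $|v_j|\ge cn^{-1/3}$, so $V:=\sum_{j\ge1}|v_j|\ge cn^{2/3}$. By (F1), $|\sum_{j\ge1}v_j|\ge n^{-1/3}V$, which is at least $2$ for $n\ge n_0$. A test function thus has denominator at least $n^{-1/3}V/2$ and numerator at most $2V$ in modulus. Lemma~\ref{lem:tube} with $A=4n^{1/3}$ gives
\[
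\Big|\int f\,d\mu\Big|\le n^CL^{d+1}\,\delta_1^{\,1-n^{-1/3}-Cn^{-a/(6R)}}.
\]
Since $\delta_1=C\delta^{1-C/\sqrt n}$, (F4) completes the proof. \qed

\section{Proof of Theorem~\ref{thm:learn}}

We may assume $\epsilon\le1$.

\textbf{Step 1: Approximation and covering.} By \eqref{eq:thin}, there is a constant $b>0$ such that all test functions are bounded by $3$ on polydiscs of radius $4b$ with real centers. Partition $\Theta$ into at most $C$ cells, each within sup-distance $b$ of a point $\theta_0$. On a cell, expand a test function in the monomials $((\theta-\theta_0)/b)^\beta$. The coefficients are at most $3\cdot4^{-|\beta|}$ in modulus.

Call the $\alpha$-integrals of these monomials over their cells, for $|\beta|\le m$, the \emph{local moments}. There are at most $Cm^d$ of them, each in $[-1,1]$. If two models have local moments and price sensitivities within $x$ of each other, the expansion and (F2) give $\Delta_\infty\le C(x+2^{-m})$. Taking $m=\lceil C\log(nT)\rceil$ has two consequences.
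\begin{itemize}
\item By Carath\'eodory's theorem, some measure with at most $C\log^d(nT)$ atoms has the local moments of $\alpha$. So some network of width $K$ is within $1/(nT)$ of $P$ in $\Delta_\infty$.
\item Discretizing $\eta$ and the local moments gives a $1/(nT)$-net $\mathcal N$ of models, in $\Delta_\infty$, with $\log|\mathcal N|\le C\log^{d+1}(nT)$.
\end{itemize}

\textbf{Step 2: The average error.} All probabilities on displays are at least $c/n$. So models within $1/(nT)$ of each other have losses within $C/T$. The net point $P'$ nearest to $\hat P$ therefore satisfies $\mathcal L(P')\le\mathcal L(P)+\epsilon_{\rm tr}+C/T$.

For a fixed $P'$, put $h^2(P')=1-\E_{S\sim Q}\sum_j(\phi_j^P(S)\phi_j^{P'}(S))^{1/2}$. By independence,
\[
\E\exp\big\{\tfrac T2(\mathcal L(P)-\mathcal L(P'))\big\}=(1-h^2(P'))^T\le e^{-Th^2(P')}.
\]
By Markov's inequality and a union bound, with probability at least $1-1/T$ every $P'\in\mathcal N$ satisfies
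\[
h^2(P')\le\tfrac12(\mathcal L(P')-\mathcal L(P))+T^{-1}\log(T|\mathcal N|).
\]
The Cauchy--Schwarz inequality gives $\E_Q\|\phi^P-\phi^{P'}\|_1^2\le8h^2(P')$. Hence, on this event and by (F4),
\begin{equation}\label{eq:avg}
\E_Q\|\phi^P-\phi^{\hat P}\|_1^2\le C\epsilon_{\rm tr}+\frac{C\log^{d+1}(nT)}T\le n^C\epsilon^{1-1/\sqrt n}.
\end{equation}

\textbf{Step 3: The maximal error.} Consider either all assortments of size $k$, or all two-block assortments with given block sizes. The family is parametrized by a convex body $\mathcal Y$, namely $\X^k$ or $\X^2$. Let $D$ be its dimension. Let $M>0$ be the largest $\ell_1$ error in the family, attained at $y_0$ with signs $s_j$. For $y\in\mathcal Y$, put
\[
g(\lambda)=\sum_js_j\big(\phi_j^P-\phi_j^{\hat P}\big)\big(y_0+\lambda(y-y_0)\big).
\]
All utilities are affine in $\lambda$ with slope at most $C$ in modulus. By (F1), $g$ is holomorphic and bounded by $4$ on a strip of constant width. Also $g(0)=M$ and $|g|\le M$ on $[0,1]$.

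By Lemma~\ref{lem:slit}(ii), the error is at least $M/2$ on the copy of $\mathcal Y$ shrunk toward $y_0$ by the factor $c/\log^2(11/M)$. The uniform average of the squared error over $\mathcal Y$ is therefore at least
\[
\tfrac14M^2\big(c/\log^2(11/M)\big)^D.
\]
Compare this with \eqref{eq:avg} and use (F4). For a size that $Q$ covers, we get $M^{2+1/\sqrt n}\le C_Q\epsilon^{1-1/\sqrt n}$. In the two-block design, $D=2d+2$ and each pair of block sizes has probability at least $n^{-2}$, so the same bound holds with $n^C$ in place of $C_Q$.

The exponent $(1-1/\sqrt n)/(2+1/\sqrt n)$ is at least $\max\{1/10,\,1/2-1/\sqrt n\}$. The three parts now follow from Theorem~\ref{thm:stable}. \qed

\section{Proof of Theorem~\ref{thm:minimax}}

For $n\ge n_0$, the upper bound follows from Theorem~\ref{thm:learn}(c) and \eqref{eq:plug} with $\epsilon_{\rm tr}=\epsilon_{\rm opt}=0$. For $n<n_0$, it follows from $\Reg\le\rh$ after enlarging $C$.

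For the lower bound we may assume $n\ge n_0$, because $\Reg$ is nonincreasing in $n$. Fix $\eta=\underline\eta$ and use only tastes $(\theta,0,\dots,0)$ with $\theta\in[-B,0]$. Test functions now depend on one variable, and $z_j\in[0,1]$ denotes the first feature. We find a domain in which small assortments have no poles but a larger assortment has one. Put
\[
\kappa=\frac1{\log n},\qquad\ell=\frac{\log(2n/\kappa)}{1-\kappa},\qquad a=\ell^2,\qquad b=a+\ell+1.
\]
Then $\ell$ is of order $\log n$ and $e^\ell\le Cn\log n$. Let $\Omega=\{x+iy:\ |y|<\pi(a-x)/b\}$, a thin wedge with apex $a$.

\textbf{Step 1: Small assortments are regular in $\Omega$.} We claim that every test function with $|S|\le n$ is holomorphic on $\Omega$ and bounded by $C\log^2n$. If $x\ge-\ell$, then $|y|<\pi(1-1/b)$, and (F1) gives the bound $b$.

Let $x<-\ell$. Call an index $j$ \emph{low} if $|y|z_j\le(1-\kappa)\pi$; the index $0$ is low. Every other index has
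\[
|x|z_j\ge(1-\kappa)\frac{b|x|}{a+|x|}\ge(1-\kappa)\ell=\log(2n/\kappa),
\]
so these $v_j$ have total modulus at most $\kappa/2$. Let $V\ge1$ be the total modulus of the low terms. By (F1), the denominator has modulus at least $\kappa V-\kappa/2\ge\kappa V/2$. The numerator has modulus at most $2V$. This gives the bound $4/\kappa$.

\textbf{Step 2: A larger assortment has a pole in $\Omega$.} Let $r^*=(\rl+\rh)/2$. Let $S^*$ consist of $N_1$ copies of a product with first feature $1$ and price $r^*$, where $t:=N_1e^{-\eta r^*}\in[e^{\ell+2},e^{\ell+3}]$. Thus $N_1\le Cn\log n$. The no-purchase probability is $f^*(\theta)=1/(1+te^\theta)$, which has a pole at $\theta^*=-\log t+i\pi\in\Omega$.

We show that the harmonic measure of $[-B,0]$ in $\Omega\setminus[-B,0]$ satisfies
\begin{equation}\label{eq:hm}
\omega(\theta^*)\ge\omega_n:=c/(\sqrt n\log^3n).
\end{equation}
Let $\nu=\pi/(2\arctan(\pi/b))$, so that $b/2\le\nu\le b/2+C$. The map $u=(1-\theta/a)^\nu$ sends $\Omega$ conformally onto the right half-plane. By Bernoulli's inequality, the image of $[-B,0]$ contains $[1,1+B/2]$. The image $u^*$ of $\theta^*$ satisfies
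\[
1\le|u^*|\le e^{\nu(\ell+3+\pi)/a}\le Ce^{\ell/2},\qquad|\arg u^*|\le\nu\arctan\frac\pi{b+1}\le\frac\pi2-\frac cb.
\]
The function $U(u)=\int_1^{1+B/2}\log\big|\frac{u+s}{u-s}\big|\,ds$ is bounded by $C$ and harmonic in the half-plane off the segment. It vanishes on the imaginary axis and at infinity. By the maximum principle, $\omega(\theta^*)\ge U(u^*)/C$. Its integrand is at least $2s\re u/|u+s|^2$, so
\[
U(u^*)\ge c\,\re u^*/|u^*|^2\ge c\,e^{-\ell/2}/b.
\]
This proves \eqref{eq:hm}.

\textbf{Step 3: Approximating $f^*$ requires large coefficients.} Let $\mathcal G$ be the convex hull of the test functions with $|S|\le n$. It is symmetric and contains the constant $1$. Let $W\ge1\ge\varepsilon>0$, and suppose some $g\in W\mathcal G$ satisfies $|f^*-g|<\varepsilon$ on $[-B,0]$. Consider
\[
E(\theta)=\frac{1-(1+te^\theta)g(\theta)}{(1+e^{\theta/3})^3}.
\]
At each point of $\Omega$, either $|y|<\pi$ or $e^{x/3}\le1/3$. In both cases $|1+e^{\theta/3}|\ge(1+e^{x/3})/2$. By Step 1, $|E|\le CtW\log^2n\le n^2W$ on $\Omega$. Moreover, $|E|\le(1+t)\varepsilon\le n^2\varepsilon$ on $[-B,0]$, and $|E(\theta^*)|\ge1/8$. By (F3) and \eqref{eq:hm},
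\begin{equation}\label{eq:noapprox}
1/8\le n^2W\varepsilon^{\omega_n}.
\end{equation}

\textbf{Step 4: Two models.} Let $\delta=c_1(nT)^{-1/2}$ for a small constant $c_1$. Put $\varepsilon=\sqrt\delta$ and $W=\varepsilon^{-\omega_n}/(9n^2)$. For a signed measure $\mu$ on $[-B,0]$, write $|\mu|$ for its total variation norm and $\|\mu\|_{\mathcal G}=\sup_{g\in\mathcal G}\int g\,d\mu$. We construct $\mu$ of total mass zero with
\begin{equation}\label{eq:mu}
|\mu|\le2,\qquad\|\mu\|_{\mathcal G}\le2\delta,\qquad\int f^*d\mu\ge n^{-C}\delta^{1-\omega_n/2}.
\end{equation}

If $W<2$, place mass $\delta$ at $-B$ and mass $-\delta$ at $0$. Then $\int f^*d\mu\ge c\delta/t\ge cW\delta/(2t)$, which gives \eqref{eq:mu}.

If $W\ge2$, then \eqref{eq:noapprox} fails. So $f^*$ lies outside the open $\varepsilon$-neighborhood of $W\mathcal G$ in the space of continuous functions on $[-B,0]$. The Hahn--Banach theorem gives a measure $\mu_0\ne0$ with
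\[
\int f^*d\mu_0\ge W\|\mu_0\|_{\mathcal G}+\varepsilon|\mu_0|.
\]
Scale it so that $\max\{\|\mu_0\|_{\mathcal G}/\delta,|\mu_0|\}=1$. Then $\int f^*d\mu_0\ge\min\{W\delta,\varepsilon\}=W\delta$. Since $1\in\mathcal G$, the total mass of $\mu_0$ is at most $\delta$ in modulus. Cancel it with an atom at $0$. The resulting $\mu$ has $\int f^*d\mu\ge W\delta/2$ and satisfies \eqref{eq:mu}.

Let $\alpha_+$ and $\alpha_-$ be the positive and negative parts of $\mu$, each completed to a probability measure by the same atom at $0$. These models have $\Delta_n\le2\delta$, and their revenues on $S^*$ differ by
\[
\Gamma=r^*\int f^*d\mu\ge n^{-C}\,T^{-1/2+\omega_n/4}.
\]

\textbf{Step 5: The decision problem.} For $n\ge n_0$, both revenues of $S^*$ lie in $(\rl,r^*)$. Let $S'$ consist of $N_2$ copies of the product $(0,r')$. Its revenue is the same in both models and continuous in $r'$. It is below $\rl$ at $r'=\rl$, and above $r^*$ at $r'=\rh$ if $N_2$ is a large constant. Choose $r'$ so that it equals the midpoint of the two revenues of $S^*$.

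Take the products of $S^*$ and $S'$ as the catalog, with constraints $x_i+x_j=1$ for $i$ in $S^*$ and $j$ in $S'$. Only $S^*$ and $S'$ are feasible. The two models have different optimal assortments, and the wrong one has regret $\Gamma/2$.

All probabilities on a display are at least $c/n$. The Kullback--Leibler divergence of one choice is at most its $\chi^2$ divergence, which is at most $Cn\delta^2$. By the chain rule, the divergence between the two laws of the whole history is at most $Cc_1^2\le1/2$, for any adaptive learner. By Pinsker's inequality, their total variation distance is at most $1/2$. In one of the two models the learner therefore errs with probability at least $1/4$, and $\Reg(n,T)\ge\Gamma/8$. \qed

\section{Proof of Theorem~\ref{thm:free}}

\textbf{Part (a).} By linearity, it suffices to treat one attraction vector $v$ and one $s\in[-1,1]^{N+1}$. For $\kappa\in[8m,N]$, let $S$ contain each product independently with probability $\kappa/N$. Put
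\[
Y=\frac1\kappa\Big(1+\sum_{j\in S}v_j\Big),\qquad Y'=\frac1\kappa\Big(s_0+\sum_{j\in S}s_jv_j\Big),\qquad G(\kappa)=\E\frac{Y'}Y.
\]
Then $G(N)=s\cdot\phi([N])$, and $G(\kappa)=\sum_k\mathbb P(|S|=k)\,s\cdot\bar\phi_k$.

The expression $(Y'/Y)\{1-(1-Y/(3\Lambda))^m\}$ is a polynomial of degree at most $m$ in $(Y,Y')$. A monomial of degree $i$ has expectation $\kappa^{-i}$ times a polynomial in $\kappa$ of degree at most $i$. So the expression has expectation $q(1/\kappa)$ for a polynomial $q$ of degree at most $m$. Since $|Y'|\le Y$,
\[
|G(\kappa)-q(1/\kappa)|\le\E|1-Y/(3\Lambda)|^m.
\]
Split according to $X=|S|$.
\begin{itemize}
\item If $\kappa/2\le X\le2\kappa$, then $1/(2\Lambda)\le Y\le3\Lambda$, and the integrand is at most $e^{-m/(6\Lambda^2)}$.
\item If $X<\kappa/2$, it is at most $1$. This event has probability at most $e^{-\kappa/8}$.
\item If $X>2\kappa$, it is at most $(X/\kappa)^m\le e^{X/8}$. This case contributes at most $e^{-3\kappa/4}\,\E e^{X/2}\le e^{-\kappa/10}$.
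\end{itemize}
Thus $|G(\kappa)-q(1/\kappa)|\le3e^{-m/(6\Lambda^2)}$ on $[8m,N]$.

We may assume $n\ge32m$. Let $1/\kappa_0,\dots,1/\kappa_m$ be the extreme points of the Chebyshev polynomial $\mathsf T_m$ rescaled to $[2/n,1/(8m)]$. Let $l_i$ be the values at $1/N$ of the corresponding Lagrange basis polynomials. The point $1/N$ lies outside the interval, so the $l_i$ alternate in sign, and
\[
W:=\sum_i|l_i|\le\mathsf T_m(1+64m/n)\le\exp(12m^{3/2}/\sqrt n).
\]
Define
\[
a_k=\sum_{i=0}^ml_i\binom Nk\Big(\frac{\kappa_i}N\Big)^k\Big(1-\frac{\kappa_i}N\Big)^{N-k},\qquad0\le k\le n.
\]
Then $\sum_k|a_k|\le W$. Since $\kappa_i\le n/2$, the omitted sizes $k>n$ have probability at most $e^{-n/6}$. Interpolation is exact for $q$, so the total error is at most
\[
3(1+W)e^{-m/(6\Lambda^2)}+We^{-n/6}.
\]
For $m\le cn$ we have $W\le e^{m/(12\Lambda^2)}$, and (a) follows.

\medskip
\textbf{Part (b).} Let $b_1,\dots,b_{2m+2}$ be equally spaced from $1$ to $\Lambda$. A customer of type $i$ gives attraction $1/b_i$ to every product. If the type distributions of two models differ by $\mu$, their $\ell_1$ distance on any $k$ products is $2|g(k)|$, where $g(k)=\sum_i\mu_ib_i/(b_i+k)$.

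Let $p$ be $\mathsf T_m$ rescaled to $[1/n,1/m]$. Define $\mu$ by the partial fraction expansion of
\[
g(k)=\frac{k(k-1)\cdots(k-m)\cdot k^mp(1/k)}{\prod_{i=1}^{2m+2}(k+b_i)}.
\]
The numerator is a polynomial of degree at most $2m+1$, so $\mu$ exists. Its total mass is $g(0)=0$. At $k=-b_i$ the numerator is at most $(m+\Lambda)^{m+1}(Cm)^m$ in modulus, and the poles are $(\Lambda-1)/(2m+1)$ apart. Hence $\sum_i|\mu_i|\le(2m)^{Cm}$, and $\delta\mu/2$ is a difference of two probability vectors.

For integers $k\le m$ we have $g(k)=0$. For $m<k\le n$ we have $|p(1/k)|\le1$, so $|g(k)|\le1$. Finally, using $\mathsf T_m(1+x)\ge\frac12(1+\sqrt{2x})^m$ and $m\le cn$,
\[
|g(4n)|\ge\frac cn\,e^{-Cm^2/n}\,\mathsf T_m\Big(1+\frac{3m}{2n}\Big)\ge\frac cn\exp\big(cm^{3/2}/\sqrt n\big).
\]
This proves (b). \qed

\section{Proof of Theorem~\ref{thm:probit}}

Fix $\eta$. Put $m=\lceil n+\log T\rceil$, $b=\min\{1,B,\eta(\rh-\rl)\}$ and $J=[b/2,b]$. Let $\mathsf U_m$ be the Chebyshev polynomial of the second kind, rescaled to $J$. The function $\sgn\mathsf U_m$ is orthogonal on $J$ to all polynomials $p$ of degree below $m$. Indeed, on $[-1,1]$ the substitution $x=\cos u$ pairs $\sgn\sin((m+1)u)$, whose frequencies are at least $m+1$, with $p(\cos u)\sin u$, whose frequencies are at most $m$.

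Under $\alpha_\pm$, let $\theta_1$ have density $(1\pm\sgn\mathsf U_m)/|J|$ on $J$, and let the other coordinates be independent and uniform on $[-B,B]$.

\textbf{Step 1: Small displays cannot separate the models.} Let $|S|\le n$. Let $f(\theta_1)$ be a combination of the conditional choice probabilities with coefficients in $[-1,1]$. Shifting the mean of a standard normal density by $iy$ multiplies its modulus by $e^{y^2/2}$. So $f$ is entire and $|f(x+iy)|\le e^{ny^2/2}$. Its Taylor polynomial of degree $m-1$ at the center of $J$ has error at most $2e^{n/2}4^{-m}$ on $J$. Hence $\Delta_n\le4e^{n/2}4^{-m}\le1/T$. Coupling the transactions one at a time shows that the two histories are within total variation distance $1/2$.

\textbf{Step 2: A large assortment separates them.} The function $\sgn\mathsf U_m$ is constant on some interval of length at least $|J|/(m+1)$. At one endpoint $\theta^*$ of that interval, the probabilities $\alpha_\pm(\theta_1>\theta^*)$ differ by at least $1/(m+1)$.

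Let $S^*$ contain $N$ copies of $(0,\rl)$ and $N$ copies of $((1,0,\dots,0),\rl+\theta^*/\eta)$. The maximum of $N$ independent standard normals, minus $\sqrt{2\log N}$, tends to zero in probability. So the revenues of $S^*$ converge, as $N\to\infty$, to
\[
\rl+(\theta^*/\eta)\,\alpha_\pm(\theta_1>\theta^*).
\]
These limits differ by at least $c/m$. Let $r'\in[\rl,\rh]$ be their midpoint, and let $S'$ contain $N$ copies of $(0,r')$. Its revenue tends to $r'$ in both models. For large $N$, make $S^*$ and $S'$ the only feasible assortments, as in the proof of Theorem~\ref{thm:minimax}. In one of the two models, the learner loses at least $c/m$ with probability at least $1/4$. \qed

\end{document}
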